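\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\title{Separately Collected Samples: A Two-Sample Fano Inequality\\ and Minimax Testing Rates under Local Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interactive mechanisms improve the minimax rates of locally private two-sample testing. We ask how much of this improvement remains when the samples are collected by two separate studies, each arbitrarily interactive, which exchange only $b$ bits on a fixed schedule. For pure local privacy with parameters $\varepsilon_1,\varepsilon_2\le1$ and fixed error probabilities, we determine the minimax $L_p$-separation radius, $p\in[1,2]$, up to constant factors, for multinomial distributions and Sobolev densities, at every $b$ and all sample sizes $n_1,n_2$. On $d$ outcomes, with $N_j=n_j\varepsilon_j^2$ and $N_1\le N_2$, the $L_1$-radius has order $(d/N_1)^{1/2}\vee\{d^3/(2^bN_1N_2)\}^{1/4}$, capped at one. Thus, when $N_1\asymp N_2$, interactivity within the samples gains only a constant factor, while $\log_2d$ bits between them recover the whole gain. A larger second sample can replace these bits. When $\varepsilon_1=\varepsilon_2$ the rates are attained by a permutation test. The lower bounds rest on a Fano inequality for arbitrary pairs of independent experiments, which adapts an argument of Babai and Kimmel: if a two-sample test exists on a family of entropy $H$, about which the samples carry information $I_1$ and $I_2$, then $H\lesssim(1+I_1)(1+I_2)$. The inequality also gives the Sobolev testing rate for two non-communicating federations of equal size under pure differential privacy.
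\end{abstract}

\section{Introduction}

\subsection{Background}

Under local differential privacy (LDP), individuals randomise their data before anyone else sees them. The way in which these randomisations are organised can change the rate of a statistical problem. For goodness-of-fit testing on $d$ outcomes at $L_1$-separation $\rho$, the effective sample size $n\varepsilon^2$ must have order $d^{3/2}/\rho^2$ if individuals act independently. It falls to $d/\rho^2$ if they share a random seed \citep{ACT,ACFST} or may react to earlier reports \citep{AMJ,BB,ACLST}.

\citet{KBY} prove the same gap for two-sample testing, for both multinomial distributions and Sobolev densities, using permutation tests; see also \citet{MKK} and \citet{CS}. In their results, up to logarithms, interactivity improves the rate, only the smaller sample size matters, and the two-sample problem is as easy as goodness-of-fit.

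Their interactive model has a feature with no one-sample counterpart. An individual may react to earlier reports from their own sample, and also to reports from the \emph{other} sample. The first kind of interaction is available to anyone who runs a survey. The second requires the two surveys to be run together, which is not the case when, for instance, two hospitals collect data independently and a third party later compares their releases. It is therefore natural to ask which kind produces the improvement.

The standard lower bounds do not answer this. They fix the null distribution, and so reduce two-sample testing to goodness-of-fit. Against a fixed null, a single interactive survey already achieves the fast rate. Any stronger lower bound must use the fact that the common distribution is unknown.

\subsection{Contributions}

We allow any amount of interaction within each sample and $b$ bits of communication between the samples. Privacy is pure, with parameters at most one.

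\begin{enumerate}
\item We prove a Fano inequality for two-sample testing (Theorem~\ref{thm:fano}). It holds for any two independent experiments, private or not, and its inputs are those of an estimation lower bound: an entropy and mutual informations. The proof converts any test into a confidence set. Under LDP this shows, for every class of distributions and every metric, that estimation costs at most a constant times the square of testing with $b=0$, measured in effective sample size (Corollary~\ref{cor:est}).

\item For fixed error probabilities, we find the minimax $L_p$-radii, $p\in[1,2]$, for multinomial distributions (Theorem~\ref{thm:disc}) and Sobolev densities of known smoothness (Theorem~\ref{thm:cont}). The bounds match up to constants for all $b$, all sample sizes and unequal privacy levels. The case of unlimited communication removes the gaps in $d$ and in the sample sizes from the interactive bounds of \citet{KBY}, and covers full interactivity.

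\item Each of the three features above changes when $b=0$. For balanced samples, in the multinomial $L_1$ problem and the Sobolev problem, interactivity improves on the non-interactive rate by at most a constant, and two-sample testing is polynomially harder than goodness-of-fit. For unbalanced samples the rate depends on the product $2^bn_1n_2$, so one bit between the studies is worth a doubling of the larger sample.

\item \citet{KBY} propose federated privacy as a direction for further work. We obtain the minimax Sobolev rate for two federations of equal size that do not communicate, with arbitrary interaction inside each (Theorem~\ref{thm:fed}).
\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\hline\hline
Setting & Non-interactive & $b$ bits between the samples & Interactive\\ \hline
Multinomial($d$), $L_1$ & $d^{3/4}N_1^{-1/2}$ & $d^{1/2}N_1^{-1/2}\vee d^{3/4}S^{-1/4}$ & $d^{1/2}N_1^{-1/2}$\\
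Multinomial($d$), $L_2$ & $\lesssim d^{1/4}N_1^{-1/2}$ & $N_1^{-1/2}\vee G(S)$ & $N_1^{-1/2}$\\
Sobolev on $[0,1]^d$ & $N_1^{-2s/(4s+3d)}$ & $N_1^{-s/(2s+d)}\vee S^{-s/(4s+3d)}$ & $N_1^{-s/(2s+d)}$\\ \hline
\end{tabular}
\caption{Separation radii, to be capped at one, for fixed error probabilities. Here $N_j=n_j\varepsilon_j^2$, $N_1\le N_2$, $S=2^bN_1N_2$, and $G$ is defined in \eqref{eq:closed}. The outer columns are from \citet{KBY}, with $\varepsilon_1=\varepsilon_2$ and logarithms suppressed. The middle column is proved here and hides only constants.}
\end{table}

\subsection{Notation}

Write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless we say otherwise. We use $\KL$ for Kullback--Leibler divergence, $\kl(u,v)$ for its value between Bernoulli laws, $I$ for mutual information, and $\|\nu\|_1$ for the total variation norm of a signed measure. A variable $U$ is $\mathrm{SG}(\sigma^2)$ if $\E e^{\lambda U}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Throughout, the error probabilities satisfy $\alpha,\beta>0$ and $\alpha+\beta\le1/2$, privacy parameters lie in $(0,1]$, and
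\[
N_j=n_j\varepsilon_j^2,\qquad N=N_1\wedge N_2,\qquad L=\log(1/\beta),\qquad \bar L=\log\{1/(\alpha\beta)\}.
\]

\section{Problem Setup}

\subsection{Local Differential Privacy}

A \emph{study} of $n$ individuals is a Markov kernel $Q$ from $\mathcal X^n$ to a standard Borel space of transcripts. The transcript contains all reports and all public random choices. We call the study $\varepsilon$-LDP if, for some $\sigma$-finite measure $\mu$ and measurable functions $g_i$ with values in $[0,\infty)$,
\begin{equation}\label{eq:ldp}
Q(\dd z\mid x_1,\dots,x_n)=\prod_{i=1}^ng_i(z,x_i)\,\mu(\dd z),\qquad g_i(z,x)\le e^{\varepsilon}g_i(z,x')\quad\text{for all }i,z,x,x'.
\end{equation}
Non-interactive and sequentially interactive mechanisms have this form, for suitable versions of their densities. So do fully interactive mechanisms, which may question a person repeatedly within a total budget $\varepsilon$ \citep{JMNR,DR}. In each case $g_i$ is the product of the conditional densities of the reports of individual $i$.

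\subsection{Separately Collected Samples}

Let $X_1,\dots,X_{n_1}\sim P_X$ and $Y_1,\dots,Y_{n_2}\sim P_Y$ be independent. Study 1 collects the first sample and study 2 the second. A \emph{$b$-coordinated mechanism} runs them in $b+1$ phases. Between consecutive phases one study sends the other a bit, which is a function of the sender's transcript and received bits so far. The direction of each bit is fixed in advance. Apart from these bits, the studies see nothing of each other and use independent randomness. They may agree beforehand on any deterministic plan, and the analyst sees both transcripts in full.

We require that, when it receives a fixed string $v$, study $j$ is an $\varepsilon_j$-LDP study $Q_j^v$. The law of the part of its transcript that precedes the arrival of a bit does not depend on that bit or on later ones. For a conversation $w\in\{0,1\}^b$, let $v_j(w)$ be the bits received by study $j$, and let $E_j^w$ be the set of transcripts on which that study, given $v_j(w)$, sends the bits prescribed by $w$. Given the data $x,y$, the law of $(w,z_1,z_2)$ is
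\begin{equation}\label{eq:rect}
\mathbf 1_{E_1^w}(z_1)\,Q_1^{v_1(w)}(\dd z_1\mid x)\;\mathbf 1_{E_2^w}(z_2)\,Q_2^{v_2(w)}(\dd z_2\mid y).
\end{equation}

Let $\mathcal Q_b$ be the class of these mechanisms. Let $\mathcal Q_\infty$ consist of all single studies \eqref{eq:ldp} of the $n_1+n_2$ individuals, with parameter $\varepsilon_j$ for those in sample $j$. By \eqref{eq:rect}, $\mathcal Q_b\subseteq\mathcal Q_\infty$. The non-interactive mechanisms of \citet{KBY} belong to $\mathcal Q_0$, and their interactive mechanisms to $\mathcal Q_\infty$.

\subsection{Two-Sample Testing}

Given a class $\mathcal P$ with a pseudo-metric $D$, we test
\[
\mathrm H_0:P_X=P_Y\qquad\text{vs}\qquad\mathrm H_1:D(P_X,P_Y)\ge\rho,\qquad P_X,P_Y\in\mathcal P.
\]
An \emph{$(\alpha,\beta,\rho)$-test} is a possibly randomised test whose type-I error is at most $\alpha$ throughout $\mathrm H_0$ and whose type-II error is at most $\beta$ throughout $\mathrm H_1$. The minimax radius $\rho_b^*$ is the infimum of those $\rho$ for which some mechanism in $\mathcal Q_b$ admits such a test.

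\section{Bounds on Separation Radii}\label{sec:general}

The results of this section are proved in Appendix~\ref{app:general}.

\subsection{A Two-Sample Fano Inequality}

Privacy plays no role in this subsection. Let $(A_\theta)_{\theta\in\Theta}$ and $(B_\theta)_{\theta\in\Theta}$ be families of laws on arbitrary measurable spaces, and let $D$ be a pseudo-metric on $\Theta$. We observe $(Z,W)\sim A_{\theta'}\otimes B_\theta$ and test $\theta'=\theta$ against $D(\theta,\theta')\ge\rho$. We describe a test by its probability $\psi(z,w)$ of \emph{accepting} the null.

\begin{theorem}\label{thm:fano}
Let $\Theta$ be finite and let $\pi$ be a prior on $\Theta$. For $\theta\sim\pi$, $Z\mid\theta\sim A_\theta$ and $W\mid\theta\sim B_\theta$, put
\[
I_1=I(\theta;Z),\qquad I_2=I(\theta;W),\qquad H=-\log\max_{\theta'\in\Theta}\pi\{\theta:D(\theta,\theta')<\rho\}.
\]
If an $(\alpha,\beta,\rho)$-test exists, then
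\[
H\le 3+213\,(I_1\wedge I_2)+162\,\frac{I_1I_2}{\log(1/\beta)}.
\]
\end{theorem}

For the uniform prior on a $\rho$-packing with $M$ points, $H=\log M$. The classical Fano inequality says that estimation needs information of order $\log M$. Theorem~\ref{thm:fano} says that, for large $M$, testing from two equally informative samples needs information of order $(\log M)^{1/2}$. No product, linear or convex structure is required. The theorem follows from a reduction of estimation to testing.

\begin{proposition}\label{prop:est}
Let $\Theta$ be arbitrary, and suppose that $\KL(A_\theta,A_0)\le K$ for some law $A_0$ and all $\theta$. Let $\psi$ be an $(\alpha,\beta,\rho)$-test and $t=\lceil70+27K/L\rceil$. For independent $W_1,\dots,W_t\sim B_\theta$, define
\[
\mathcal C=\bigg\{\theta'\in\Theta:\ \frac1t\sum_{i=1}^t\int\psi(z,W_i)\,A_{\theta'}(\dd z)\ge\beta+\frac14\bigg\}.
\]
For every $\theta$, on an event of probability at least $2/3$ we have $\theta\in\mathcal C\subseteq\{\theta':D(\theta,\theta')<\rho\}$.
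\end{proposition}

A union bound over $\Theta$ would need $t$ to grow with the entropy of $\Theta$. Here the number of copies of the second experiment is governed by the information in the first.

\begin{remark}[Comparisons with earlier work]
The idea comes from communication complexity. Two players with private coins need order $H^{1/2}$ bits to let a referee decide whether their $H$-bit strings are equal \citep{Amb,NS}. \citet{BK} show that the product of the two message lengths must be at least of order $H$. They do so by replacing one message with a number of copies proportional to the length of the other, and Proposition~\ref{prop:est} follows this plan. Versions for information cost have been obtained by message compression \citep{CSWY,JK,AT}. The explicit bound of \citet{AT} concerns the sum of the two informations and loses an additive term of order $\log H$. We need the product form without that loss, because one information is bounded at one end of our trade-off. We replace compression by a PAC-Bayesian change of measure \citep{Cat}, which also gives the factor $\log(1/\beta)$.

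In statistics, a square-root relation between testing and estimation was observed in several non-private models by \citet{GP}. \citet{JP} prove one direction of it, up to logarithms, for convex orthosymmetric Gaussian sequence models.
\end{remark}

\subsection{Lower Bounds under Local Privacy}

An LDP study carries information of order at most $n\varepsilon^2$, whatever the distribution of the data. Proposition~\ref{prop:est} therefore has the following consequence.

\begin{corollary}\label{cor:est}
Let $\mathcal P$ and $D$ be arbitrary, and suppose that a mechanism in $\mathcal Q_0$ admits an $(\alpha,\beta,\rho)$-test. Then there is an $\varepsilon_2$-LDP study of $\lceil70+324N_1/L\rceil n_2$ individuals which, for every $P\in\mathcal P$, returns with probability at least $2/3$ a set that contains $P$ and lies in $\{P':D(P,P')<\rho\}$.
\end{corollary}

Conversely, two separate studies can always test by estimating their distributions to accuracy $\rho/5$ with high probability and comparing the estimates. The cost of testing without coordination thus lies between the cost of estimation and its square root. The square root can occur: for the $L_2$-distance on $d$ outcomes and a small fixed $\rho$, Theorem~\ref{thm:disc} gives a test with $N_1=N_2\asymp(\log d)^{1/2}$, whereas Fano's inequality for the $d$ point masses shows that estimation needs $n\varepsilon^2\gtrsim\log d$.

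For our rates we use the following analogue of Assouad's lemma, which allows communication.

\begin{theorem}\label{thm:assouad}
Let $k\ge1$ and $q\ge2$ be integers. Suppose that $\mathcal P$ contains $P_0$ and
\[
P_\theta=P_0+\sum_{j=1}^k\nu_{j,\theta_j},\qquad\theta\in[q]^k,
\]
where the signed measures satisfy $\|\nu_{j,a}\|_1\le\tau$ and $\sum_{a=1}^q\nu_{j,a}=0$. Suppose that $D(P_\theta,P_0)\ge\rho$ for all $\theta$, and that $D(P_\theta,P_{\theta'})\ge\rho$ whenever $\theta$ and $\theta'$ differ in at least $k/4$ coordinates. If a mechanism in $\mathcal Q_b$, $0\le b\le\infty$, admits an $(\alpha,\beta,\rho)$-test, then for an absolute constant $c>0$,
\[
Nk\tau^2\ge L/81\qquad\text{and}\qquad 2^bN_1N_2(k\tau^2)^2\ge c\,L\,k\log q.
\]
\end{theorem}

\section{Discrete Case}\label{sec:disc}

Let $\mathcal P$ be the set of probability vectors on $[d]$, $d\ge2$, and let $D$ be the $L_p$-distance. For $\gamma\in(0,1]$ define
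\[
k_\gamma=d\wedge\gamma^{-2},\qquad H_\gamma=k_\gamma\log(ed/k_\gamma),\qquad\Psi_p(\gamma)=\gamma k_\gamma^{1/p-1/2}=d^{1/p-1/2}\gamma\wedge\gamma^{2-2/p}.
\]
For $u>0$ and $S\in(0,\infty]$, let $\gamma(u,S)$ be the least $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:crit}
u\gamma^2\ge1\qquad\text{and}\qquad S\gamma^4\ge H_\gamma,
\end{equation}
and let $\gamma(u,S)=1$ if there is none. Appendix~\ref{app:closed} shows that
\begin{equation}\label{eq:closed}
\gamma(u,S)\asymp1\wedge\{u^{-1/2}\vee G(S)\},\qquad
G(S)=\begin{cases}(d/S)^{1/4},&S\ge d^3,\\ \{\log(ed^3/S)/S\}^{1/6},&S<d^3.\end{cases}
\end{equation}

\begin{theorem}\label{thm:disc}
There are absolute constants $c,C>0$ such that, for all $d\ge2$, $p\in[1,2]$, $n_1,n_2\ge1$, $\varepsilon_1,\varepsilon_2\in(0,1]$ and $b\in\{0,1,\dots,\infty\}$,
\[
c\,\Psi_p\bigg(\gamma\Big(\frac NL,\frac{2^bN_1N_2}{L}\Big)\bigg)\le\rho_b^*\le C\,\Psi_p\bigg(\gamma\Big(\frac N{\bar L},\frac{(1+\beta2^b)N_1N_2}{\bar L}\Big)\bigg).
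\]
\end{theorem}

The lower bound is proved in Appendix~\ref{app:lower} and the upper bound in Appendix~\ref{app:upper}. They match for every $b$ when $\alpha$ and $\beta$ are fixed. For $b\in\{0,\infty\}$ they match with absolute constants whenever $\alpha\ge\beta$.

To interpret the result, take $p=1$, fixed errors and $\rho$ below a small constant. Up to constants, testing is possible exactly when
\[
N_1\wedge N_2\gtrsim d/\rho^2\qquad\text{and}\qquad2^bN_1N_2\gtrsim d^3/\rho^4.
\]
With $b=0$ and balanced samples, each study needs $d^{3/2}/\rho^2$, which the non-interactive test of \citet{KBY} already achieves. Balanced studies reach $d/\rho^2$ if and only if $b\ge\log_2d-O(1)$. With $b=0$, one study can still be as small as $d/\rho^2$, but only if the other has size $d^2/\rho^2$, which is the cost of estimating its distribution \citep{DJW}.

For $b=\infty$ the radius has order $1\wedge d^{1/p-1/2}N^{-1/2}\wedge N^{-(1-1/p)}$. This settles the interactive rate for $1<p<2$ and $N<d$, where the bounds of \citet{KBY} differ.

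\begin{remark}[Comparison with \citealp{ACHST}]
For $p=1$ and $N_1=N_2$, the dependence on $b$ agrees with the trade-off of \citet{ACHST} for non-interactive goodness-of-fit testing with $b$ public bits in total. Our lower bound allows each sample unlimited public randomness and full interactivity, and lets the $b$ bits depend on the reports. Under those conditions goodness-of-fit has no such trade-off.
\end{remark}

\subsection{Testing Procedure}\label{sec:proc}

The two studies need to ask some question in common without agreeing on which one. We arrange the questions in grids, and one study asks a random column while the other asks a random row. This device is taken from the protocols for equality of strings \citep{Amb,BK}.

Fix $\gamma\in(0,1]$ and $b<\infty$, and set
\[
\ell=\lceil128\log\{16/(\alpha\beta)\}\rceil,\qquad m_j=\lceil10^5/(\varepsilon_j^2\gamma^2)\rceil,\qquad a_j=\lfloor n_j/(\ell m_j)\rfloor,\qquad c_\varepsilon=\frac{e^\varepsilon+1}{e^\varepsilon-1}.
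\]
The studies use a deterministic table, supplied by Lemma~\ref{lem:table}, of vectors $\xi(w,l,u_1,u_2)\in\{-1,1\}^d$, where $w\in\{0,1\}^b$, $l\in[\ell]$ and $u_j\in[a_j]$.

\begin{enumerate}
\item Study 1 draws $w$ uniformly and sends it to study 2.
\item Independently for each $l\in[\ell]$, study 1 draws $U_{2,l}$ uniformly from $[a_2]$ and selects the $a_1$ vectors $\xi(w,l,\cdot,U_{2,l})$. Study 2 draws $U_{1,l}$ uniformly from $[a_1]$ and selects the $a_2$ vectors $\xi(w,l,U_{1,l},\cdot)$.
\item Study $j$ gives each selected vector $\xi$ to $m_j$ new individuals. An individual with datum $x$ reports $c_{\varepsilon_j}\xi_x$ with probability $e^{\varepsilon_j}/(1+e^{\varepsilon_j})$, and $-c_{\varepsilon_j}\xi_x$ otherwise.
\item Both studies have used $\xi^{(l)}=\xi(w,l,U_{1,l},U_{2,l})$. Let $\bar Z_l$ and $\bar W_l$ be their mean reports for this entry. The analyst computes $T=\sum_{l=1}^\ell|\bar Z_l-\bar W_l|$.
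\item If $\varepsilon_1=\varepsilon_2$, take an integer $J\ge2/\alpha-1$. Obtain $T^{(1)},\dots,T^{(J)}$ by recomputing $T$ after permuting the $2m_1$ reports for each $\xi^{(l)}$, uniformly and independently. Reject if
\[
\frac{1+\#\{i\in[J]:T^{(i)}\ge T\}}{1+J}\le\alpha.
\]
If $\varepsilon_1\ne\varepsilon_2$, reject if $T\ge\ell\gamma/32$.
\end{enumerate}

Each individual releases at most one bit by randomised response, so the mechanism belongs to $\mathcal Q_b$.

\begin{proposition}\label{prop:test}
There is an absolute constant $C_0>1$ such that, if
\[
N\gamma^2\ge C_0\bar L\qquad\text{and}\qquad(1+\beta2^b)N_1N_2\gamma^4\ge C_0\bar LH_\gamma,
\]
then this test has level $\alpha$, and has type-II error at most $\beta$ whenever $\|P_X-P_Y\|_2\ge\gamma$.
\end{proposition}

\section{Continuous Case}\label{sec:cont}

Now let $\mathcal X=[0,1]^d$. Put $\varphi_0=1$, $\varphi_{2j-1}(x)=2^{1/2}\sin(2\pi jx)$ and $\varphi_{2j}(x)=2^{1/2}\cos(2\pi jx)$, and let $\varphi_{\mathbf l}(x)=\prod_i\varphi_{l_i}(x_i)$. As in \citet{KBY}, for $s,r>0$ we take $\mathcal P$ to be the class of densities
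\[
f=1+\sum_{\mathbf l\ne0}f_{\mathbf l}\varphi_{\mathbf l}\qquad\text{with}\qquad\sum_{\mathbf l}\|\mathbf l\|_2^{2s}f_{\mathbf l}^2\le r^2,
\]
and $D$ to be the $L_p$-distance. Define $\Phi(u,S)=1\wedge\{u^{-s/(2s+d)}\vee S^{-s/(4s+3d)}\}$.

\begin{theorem}\label{thm:cont}
There are $c,C>0$, depending only on $r,s,d$, such that for all $p\in[1,2]$, $n_1,n_2\ge1$, $\varepsilon_1,\varepsilon_2\in(0,1]$ and $b\in\{0,1,\dots,\infty\}$,
\[
c\,\Phi\Big(\frac NL,\frac{2^bN_1N_2}L\Big)\le\rho_b^*\le C\,\Phi\Big(\frac N{\bar L},\frac{(1+\beta2^b)N_1N_2}{\bar L}\Big).
\]
\end{theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}. For fixed errors and $N_1=N_2$, the cases $b=0$ and $b=\infty$ give the exponents $2s/(4s+3d)$ and $2s/(4s+2d)$ of \citet{KBY}. The factor $1/\log(n_1\varepsilon^2)$ in their lower bounds is absent, and so is the power of $\log n_2$ in their interactive upper bound.

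\subsection{Testing Procedure}

We reduce to the discrete case by randomised binning. For an integer $R\ge1$, let $\mathcal Y=\{0,1/(4R),\dots,1-1/(4R)\}^d$ and $V=|\mathcal Y|=(4R)^d$. Consider the Fej\'er kernel
\[
F(x)=\prod_{j=1}^d\sum_{|u|<2R}\Big(1-\frac{|u|}{2R}\Big)e^{2\pi\mathrm iux_j}\ \ge\ 0.
\]
An individual with datum $x$ draws the label $y\in\mathcal Y$ with probability $F(y-x)/V$, and then follows Section~\ref{sec:proc} with this label as their datum.

\begin{lemma}\label{lem:fejer}
These probabilities sum to one. Let $\rho\in(0,1]$ and $R=\lceil(4r/\rho)^{1/s}\rceil$, and let $p_f$ be the law of the label when the datum has density $f\in\mathcal P$. Then $\|p_f\|_2^2\le(1+r^2)/V$. If $f,g\in\mathcal P$ and $\|f-g\|_2\ge\rho$, then
\[
\|p_f-p_g\|_2^2\ge\gamma_\rho^2:=\frac{3\rho^2}{4^{d+1}V}.
\]
\end{lemma}

\subsection{Federated Privacy}

Suppose that each sample is held by $m$ servers with $n$ records each. A federated study has the product form \eqref{eq:ldp} over the servers, with $x_i\in\mathcal X^n$, and the inequality in \eqref{eq:ldp} is required when $x$ and $x'$ differ in one record. Servers in the same federation may interact freely. The two federations do not communicate and use independent randomness. Let $\rho^*_{\mathrm{fed}}$ be the resulting minimax radius for the Sobolev class.

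\begin{theorem}\label{thm:fed}
For $mn\ge2$, $\varepsilon\in(0,1]$ and $p\in[1,2]$, with constants depending only on $r,s,d,\alpha,\beta$,
\[
\rho^*_{\mathrm{fed}}\asymp1\wedge\big\{(mn)^{-2s/(4s+d)}\vee(mn^2\varepsilon^2)^{-2s/(4s+3d)}\big\}.
\]
A non-interactive mechanism attains this rate.
\end{theorem}

The proof is in Appendix~\ref{app:fed}. The case $n=1$ is local privacy. The case $m=1$ describes two curators who each publish a private summary, as opposed to the central model studied by \citet{Kim}. For goodness-of-fit in white noise under approximate federated privacy, \citet{CCV} find further regimes, in which servers release their own test statistics. In our problem no server sees both populations.

\section{Conclusion}

For separately collected samples, the difficulty of a two-sample problem is bounded below by its entropy, through the product of the informations in the two samples. In the multinomial and Sobolev problems this bound, together with the interactive goodness-of-fit bound, is sharp. In the multinomial $L_1$ and Sobolev problems with balanced samples, it attributes the whole benefit of interactivity, up to constants, to coordination between the samples.

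Several questions remain. Our bounds do not give the sharp dependence on $\beta$ for intermediate $b$, or on $\alpha$ when it is much smaller than $\beta$. We have not treated $\varepsilon>1$, approximate privacy, unknown smoothness, or federations that communicate or have unequal sizes. Theorem~\ref{thm:fano} makes no assumption on the form of the two experiments, so it may be useful in these cases and under other constraints on data collection.

\appendix
\section*{Appendices}

Appendix~\ref{app:general} proves the results of Section~\ref{sec:general}. Appendices~\ref{app:lower} and~\ref{app:upper} prove the lower and upper bounds under local privacy, Appendix~\ref{app:fed} treats federated privacy, and Appendix~\ref{app:closed} verifies \eqref{eq:closed}. The classical inequalities that we use by name can be found in \citet{BLM}.

\section{Proofs of the General Bounds}\label{app:general}

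Since binary entropy is at most $\log2$,
\begin{equation}\label{eq:kl1}
\kl(u,v)\ge u\log(1/v)-\log2.
\end{equation}
Hence $\kappa_0=\kl(\beta+1/4,\beta)$ satisfies $L\le4\kappa_0+4\log2$. Pinsker's inequality gives $\kappa_0\ge1/8$, and so
\begin{equation}\label{eq:kl2}
\kl(\beta+1/4,\beta)\ge L/(4+32\log2)\ge L/27.
\end{equation}
We also use $L\ge\log2$ and $1-\alpha\ge\beta+1/2$.

\subsection{Proof of Proposition~\ref{prop:est}}

Fix $\theta$ and write
\[
g(z)=\int\psi(z,w)\,B_\theta(\dd w),\qquad\hat g(z)=\frac1t\sum_{i=1}^t\psi(z,W_i),\qquad u=\beta+\frac14.
\]
The variable $\int\hat g\,\dd A_\theta$ is an average of $t$ independent variables in $[0,1]$, with mean at least $1-\alpha\ge u+1/4$. By Hoeffding's inequality, $\Prob(\theta\notin\mathcal C)\le e^{-t/8}<1/6$.

Let $\lambda=\log[u(1-\beta)/\{\beta(1-u)\}]>0$ and $\Lambda(x)=\log(1-x+xe^\lambda)$. Then $\Lambda$ is increasing and concave on $[0,1]$, and $\lambda u-\Lambda(\beta)=\kl(u,\beta)$. Since $e^{\lambda\psi}\le1-\psi+\psi e^\lambda$, we have $\E e^{t\lambda\hat g(z)}\le e^{t\Lambda(g(z))}$ for every $z$. By Fubini's theorem and Markov's inequality, with probability at least $5/6$,
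\[
\int\exp\big[t\{\lambda\hat g-\Lambda(g)\}\big]\,\dd A_0\le6.
\]
The Donsker--Varadhan inequality states that $\int h\,\dd A\le\KL(A,A_0)+\log\int e^h\,\dd A_0$ for bounded $h$. On the event above it gives, for all $\theta'$ at once,
\begin{equation}\label{eq:pb}
t\bigg\{\lambda\int\hat g\,\dd A_{\theta'}-\int\Lambda(g)\,\dd A_{\theta'}\bigg\}\le K+\log6.
\end{equation}
Suppose that $\theta'\in\mathcal C$ and $D(\theta,\theta')\ge\rho$. Then $\int\hat g\,\dd A_{\theta'}\ge u$ and $\int g\,\dd A_{\theta'}\le\beta$, so Jensen's inequality gives $\int\Lambda(g)\,\dd A_{\theta'}\le\Lambda(\beta)$. By \eqref{eq:kl2}, the left side of \eqref{eq:pb} is at least
\[
tL/27\ge K+(70/27)\log2>K+\log6,
\]
a contradiction. Both conclusions therefore hold with probability at least $2/3$. \qed

\subsection{Proof of Theorem~\ref{thm:fano}}

Let $A_0=\sum_\theta\pi(\theta)A_\theta$, so that $I_1=\sum_\theta\pi(\theta)\KL(A_\theta,A_0)$. By Markov's inequality, the set $\Theta_0=\{\theta:\KL(A_\theta,A_0)\le2I_1\}$ has $\pi(\Theta_0)\ge1/2$. Apply Proposition~\ref{prop:est} to $\Theta_0$ with $K=2I_1$, so that $t\le71+54I_1/L$. Let $\hat\theta$ be the first element of $\mathcal C$ in a fixed ordering, or a fixed point if $\mathcal C$ is empty.

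We finish with the distance-based Fano argument \citep{DW}. When $\theta\sim\pi$, the event $\{D(\theta,\hat\theta)<\rho\}$ has probability at least $1/3$. Under the product of the marginal laws of $\theta$ and $(W_1,\dots,W_t)$, it has probability at most $e^{-H}$. Data processing, \eqref{eq:kl1} and conditional independence of the $W_i$ give
\[
H/3-\log2\le I(\theta;W_1,\dots,W_t)\le tI_2.
\]
Thus $H\le3+213I_2+162I_1I_2/L$. Exchanging the two experiments gives the same bound with $213I_1$ in place of $213I_2$. \qed

\subsection{Three Lemmata}

The first lemma is a form of the familiar contraction bounds for local privacy \citep{DJW,DR,BB}.

\begin{lemma}\label{lem:contr}
Consider a study \eqref{eq:ldp} with $\varepsilon\le1$, and let $M_P$ be the law of its transcript for independent data from $P$. For each $P$ there are measurable functions $|f_i|\le1$ such that, for every $P'$,
\[
\KL(M_P,M_{P'})\le3\varepsilon^2\sum_{i=1}^n\int\bigg\{\int f_i(z,x)\,(P'-P)(\dd x)\bigg\}^2M_P(\dd z)\le3n\varepsilon^2\|P-P'\|_1^2.
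\]
\end{lemma}

\begin{proof}
Each $g_i(z,\cdot)$ vanishes everywhere or nowhere, so we may discard those $z$ for which one of them vanishes. Write $Pg_i(z)=\int g_i(z,x)P(\dd x)$, and put
\[
r_i=\frac{P'g_i}{Pg_i}\in[e^{-\varepsilon},e^\varepsilon],\qquad f_i(z,x)=\frac1{e^\varepsilon-1}\bigg\{\frac{g_i(z,x)}{Pg_i(z)}-1\bigg\}.
\]
Then $|f_i|\le1$, $r_i-1=(e^\varepsilon-1)\int f_i\,\dd(P'-P)$ and $\dd M_{P'}/\dd M_P=\prod_ir_i$. The measure $r_iM_P$ is the law of the transcript when individual $i$ alone has distribution $P'$, so $\int r_i\,\dd M_P=1$. Now sum the inequality $-\log x\le1-x+(x-1)^2$, valid for $x\ge1/e$, over $x=r_1,\dots,r_n$, integrate, and use $(e^\varepsilon-1)^2\le3\varepsilon^2$.
\end{proof}

Corollary~\ref{cor:est} follows by taking $K=12N_1$ in Proposition~\ref{prop:est} and running study 2 on $t$ disjoint groups of individuals.

\begin{lemma}\label{lem:cube}
Let $\theta$ be uniform on $[q]^k$, $q\ge2$, and let $Z\mid\theta\sim A_\theta$.

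(i) If $\KL(A_\theta,A_{\theta'})\le\kappa$ whenever $\theta$ and $\theta'$ differ in one coordinate, then $I(\theta;Z)\le k\kappa$.

(ii) The probability that $\theta$ differs from a given point in fewer than $k/4$ coordinates is at most $q^{-k/6}$.
\end{lemma}

\begin{proof}
By the chain rule and independence of the coordinates, $I(\theta;Z)\le\sum_jI(\theta_j;Z\mid\theta_{-j})$. Each term is at most $\kappa$ by convexity of $\KL$. For (ii), Chernoff's bound gives $\exp\{-k\,\kl(3/4,1/q)\}$. We have $\kl(3/4,1/2)>0.13>(\log2)/6$, and $\kl(3/4,1/q)\ge(3/4)\log q-0.57\ge(\log q)/6$ for $q\ge3$.
\end{proof}

The next lemma removes the conversation. Let study $j$ receive $b_j$ bits, so that $b_1+b_2=b$. Write $A_P^v$ and $B_P^v$ for the laws of the transcripts of $Q_1^v$ and $Q_2^v$ on independent data from $P$.

\begin{lemma}\label{lem:tree}
For a mechanism in $\mathcal Q_b$, $b<\infty$, there are families of laws $(\tilde A_P)$ and $(\tilde B_P)$ with the following properties. A fixed measurable map sends $\tilde A_{P_X}\otimes\tilde B_{P_Y}$ to the law of the mechanism's output, and
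\[
\KL(\tilde A_P,\tilde A_{P'})\le\sum_{v\in\{0,1\}^{b_1}}\KL(A_P^v,A_{P'}^v),\qquad\KL(\tilde B_P,\tilde B_{P'})\le\sum_{v\in\{0,1\}^{b_2}}\KL(B_P^v,B_{P'}^v).
\]
\end{lemma}

\begin{proof}
Split the transcript of study 1 into segments $Z_0,\dots,Z_{b_1}$, where $Z_i$ is produced while exactly $i$ bits have been received. Under $A_P^v$, the law of $(Z_0,\dots,Z_i)$ depends on $v$ only through $(v_1,\dots,v_i)$. To the vertex $(v_1,\dots,v_i)$ of the binary tree of depth $b_1$ we can therefore attach a regular conditional law of $Z_i$ given $Z_0,\dots,Z_{i-1}$.

Starting from the root, draw a segment at every vertex from this law, given the segments at its ancestors and using fresh randomness. Let $\tilde A_P$ be the law of the labelled tree. The path to the leaf $v$ has law $A_P^v$. By the chain rule, $\KL(\tilde A_P,\tilde A_{P'})$ is a sum of non-negative terms, one for each vertex, and $\KL(A_P^v,A_{P'}^v)$ is the sum of those terms along the path to $v$. Every vertex lies on some path, which proves the first inequality. Define $\tilde B_P$ in the same way.

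Given the two trees, replay the conversation. At each step the sender's bit is determined by its path so far, and the receiver moves to the corresponding child. The conversation is $w$ if and only if, for both $j$, the path to $v_j(w)$ in tree $j$ lies in $E_j^w$. For independent trees, the conversation and these two paths therefore have the law obtained by integrating \eqref{eq:rect} over the data.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:assouad}}

\noindent\textbf{Step 1 (Each sample separately).} Regard the mechanism as a member of $\mathcal Q_\infty$ and set $P_Y=P_0$. After integrating out the second sample, the whole output is an $\varepsilon_1$-LDP study of the first. Apply Lemma~\ref{lem:contr} with $P=P_0$ and $P'=P_\theta$. For uniform $\theta$ and any $|f|\le1$, the variables $\int f\,\dd\nu_{j,\theta_j}$, $j\in[k]$, are independent, centred and bounded by $\tau$. The $f_i$ do not depend on $\theta$, so
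\[
\E_\theta\KL(M_{P_0},M_{P_\theta})\le3N_1k\tau^2.
\]
The test accepts with probability at least $\beta+1/4$ under $M_{P_0}$ and at most $\beta$ under each $M_{P_\theta}$. By data processing and \eqref{eq:kl2}, each divergence is at least $L/27$. Hence $N_1k\tau^2\ge L/81$, and the same argument applies to $N_2$. This completes the proof when $b=\infty$.

\medskip\noindent\textbf{Step 2 (The product).} By Lemma~\ref{lem:tree}, the test induces an $(\alpha,\beta,\rho)$-test for the independent experiments $(\tilde A_{P_\theta})$ and $(\tilde B_{P_\theta})$. If $\theta$ and $\theta'$ differ in one coordinate, then $\|P_\theta-P_{\theta'}\|_1\le2\tau$. Under the uniform prior, Lemmata~\ref{lem:contr}--\ref{lem:tree} give
\[
I_j\le K_j:=12\cdot2^{b_j}N_jk\tau^2,\qquad H\ge(k\log q)/6.
\]
By Step 1, $K_j\ge L/7\ge(\log2)/7$. Thus both $1$ and $K_1\wedge K_2$ are at most a constant times $K_1K_2/L$. Theorem~\ref{thm:fano} yields
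\[
k\log q\lesssim K_1K_2/L=144\cdot2^bN_1N_2(k\tau^2)^2/L,
\]
as required. \qed

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:disc} (Lower Bound)}

Note that $H_\gamma$ is non-increasing in $\gamma$, and that $\Psi_p(a\gamma)\ge a\Psi_p(\gamma)$ for $a\in(0,1]$.

Fix $\gamma\in(0,1]$ and put
\[
k=\lfloor(d/2)\wedge\gamma^{-2}\rfloor\in[k_\gamma/4,k_\gamma],\qquad q=\lfloor d/k\rfloor\ge2,\qquad\eta=\gamma k^{1/2}\le1.
\]
Identify $kq$ of the outcomes with $[k]\times[q]$, and let $P_0$ be uniform on them. Let $U_j$ be uniform on $\{j\}\times[q]$, and set $\nu_{j,a}=(\eta/k)(\delta_{(j,a)}-U_j)$. Then $\sum_a\nu_{j,a}=0$, and
\[
P_\theta=(1-\eta)P_0+\frac\eta k\sum_{j=1}^k\delta_{(j,\theta_j)}
\]
is a probability vector. We may take $\tau=2\eta/k$, so that $k\tau^2=4\gamma^2$.

The vector $P_\theta-P_0$ has $k$ entries that are at least $\eta/(2k)$. If $\theta$ and $\theta'$ differ in at least $k/4$ coordinates, then $P_\theta-P_{\theta'}$ has at least $k/2$ entries of absolute value $\eta/k$. In both cases the $L_p$-norm is at least $\gamma k^{1/p-1/2}/2\ge\Psi_p(\gamma)/4$. Also $ed/k\le2eq\le q^4$, so $k\log q\ge H_\gamma/16$.

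Put $u=N/L$ and $S=2^bN_1N_2/L$. By Theorem~\ref{thm:assouad}, a test at radius $\Psi_p(\gamma)/4$ requires $u\gamma^2\ge c_0$ and $S\gamma^4\ge c_0H_\gamma$, for an absolute $c_0\in(0,1]$. Let $\gamma_*=\gamma(u,S)$ and take $\gamma=c_0^{1/2}\gamma_*/2$. The two inequalities would imply that $\gamma_*/2$ satisfies \eqref{eq:crit}, contrary to the definition of $\gamma_*$. Hence $\rho_b^*\ge\Psi_p(\gamma)/4\ge c_0^{1/2}\Psi_p(\gamma_*)/8$. \qed

\subsection{Proof of Theorem~\ref{thm:cont} (Lower Bound)}\label{app:bumps}

Constants here may depend on $r,s,d$. Fix a non-zero smooth function $\omega$ with compact support in $(0,1)^d$, with $\int\omega=0$ and $|\omega|\le1$. For an integer $R\ge1$, let $k=R^d$ and $\omega_j(x)=\omega(Rx-j)$, $j\in\{0,\dots,R-1\}^d$. These functions have disjoint supports. For $\theta\in\{-1,1\}^k$ put $g=\sum_j\theta_j\omega_j$, and let $g_{\mathbf l}$ be its coefficients in the trigonometric basis.

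Let $\sigma=\lceil s\rceil$. Since $\varphi_{\mathbf l}$ has frequency $\lceil l_i/2\rceil$ in coordinate $i$, Parseval's identity gives
\[
\sum_{\mathbf l}\|\mathbf l\|_2^{2\sigma}g_{\mathbf l}^2\lesssim\sum_{i=1}^d\|\partial_i^\sigma g\|_2^2\lesssim R^{2\sigma}.
\]
As $\sum_{\mathbf l}g_{\mathbf l}^2\le1$, H\"older's inequality gives $\sum_{\mathbf l}\|\mathbf l\|_2^{2s}g_{\mathbf l}^2\lesssim R^{2s}$. Thus $f_\theta=1+ag$ belongs to $\mathcal P$ for $a=c_1R^{-s}$ and a small enough $c_1\in(0,1/2]$.

Take $P_0$ uniform, $q=2$, and $\nu_{j,\pm1}$ with density $\pm a\omega_j$, so that we may take $\tau=a/k$. Because $\|\cdot\|_p\ge\|\cdot\|_1$ on $[0,1]^d$, both separation conditions of Theorem~\ref{thm:assouad} hold with $\rho=a\|\omega\|_1/2\asymp R^{-s}$. A test at this radius therefore requires
\[
N/L\ge c_2R^{2s+d}\qquad\text{and}\qquad2^bN_1N_2/L\ge c_2R^{4s+3d}
\]
for some $c_2>0$. The least positive integer $R$ that violates one of these satisfies $R^{-s}\gtrsim\Phi(N/L,2^bN_1N_2/L)$. \qed

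\section{Upper Bounds}\label{app:upper}

It suffices to consider finite $b$, since for $b=\infty$ we may use any sufficiently large finite value.

\subsection{The Table of Questions}

Call the $h=\ell a_1a_2$ entries of the table with a given $w$ a \emph{layer}. Let
\[
\phi(x)=|x|\wedge1,\qquad\mathcal K=\{u\in\mathbb R^d:\|u\|_2=1,\ \|u\|_1\le2k_\gamma^{1/2}\}.
\]
A layer is \emph{bad} for $u$ if the average of $\phi(\langle\xi,u\rangle)$ over its entries is less than $1/8$. The next lemma is a derandomisation in the manner of \citet{New} and \citet{ACHST}, proved by the small-ball method of \citet{Men}.

\begin{lemma}\label{lem:table}
If $a_1,a_2\ge1$ and $(1+\beta2^b)h\ge5\cdot128^2H_\gamma$, then there is a table in which, for every $u\in\mathcal K$, at most a fraction $\beta/4$ of the layers is bad.
\end{lemma}

\begin{proof}
Fill the table with independent uniform sign vectors. For a unit vector $u$, the variable $x=\langle\xi,u\rangle$ has $\E x^2=1$ and $\E x^4\le3$. Since $\phi(x)\ge x^2-x^4/4$, we get $\E\phi(x)\ge1/4$.

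Let $s_0=\lfloor\beta2^b/4\rfloor+1$, so that $(1+\beta2^b)/5\le s_0\le2^b$. Fix $s_0$ layers and list their entries as $\xi_1,\dots,\xi_M$, where $M=s_0h\ge128^2H_\gamma$. Put
\[
\Xi=\sup_{u\in\mathcal K}\bigg\{\E\phi(\langle\xi,u\rangle)-\frac1M\sum_{i=1}^M\phi(\langle\xi_i,u\rangle)\bigg\},\qquad\zeta=M^{-1/2}\sum_{i=1}^M\xi_i.
\]
By symmetrisation and the contraction principle, $\E\Xi\le2M^{-1/2}\E\sup_{u\in\mathcal K}\langle\zeta,u\rangle$. For $\lambda\ge0$ and $u\in\mathcal K$,
\[
\langle\zeta,u\rangle\le2k_\gamma^{1/2}\lambda+\bigg\{\sum_{j=1}^d(|\zeta_j|-\lambda)_+^2\bigg\}^{1/2}.
\]
Each $\zeta_j$ is $\mathrm{SG}(1)$, so
\[
\E(|\zeta_j|-\lambda)_+^2\le\int_0^\infty4xe^{-(\lambda+x)^2/2}\,\dd x\le4e^{-\lambda^2/2}.
\]
With $\lambda^2=2\log(d/k_\gamma)$ we obtain $\E\sup_{u\in\mathcal K}\langle\zeta,u\rangle\le2k_\gamma^{1/2}(\lambda+1)\le4H_\gamma^{1/2}$. Hence $\E\Xi\le1/16$, and the bounded differences inequality gives $\Prob(\Xi>1/8)\le e^{-M/128}$.

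There are at most $(e2^b/s_0)^{s_0}\le(4e/\beta)^{s_0}$ sets of $s_0$ layers. Since $h\ge\ell$, we have $e^{-M/128}\le(\beta/32)^{s_0}$. As $4e<32$, some table has $\Xi\le1/8$ for all these sets. In that table no $s_0$ layers are all bad for the same $u$, so at most $s_0-1\le\beta2^b/4$ layers are.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

We have $\ell\asymp\bar L$ and $m_j\asymp(\varepsilon_j\gamma)^{-2}$. For large $C_0$, the first assumption gives $a_j\ge1$ and $a_j\gtrsim N_j\gamma^2/\bar L$. Thus $h\gtrsim N_1N_2\gamma^4/\bar L$, and the second assumption allows us to apply Lemma~\ref{lem:table}. Put $\Delta=P_X-P_Y$ and $\sigma=\gamma/70$, and note that $e^{-\ell}\le e^{-\ell/128}\le\alpha\beta/16$.

If $V_1,\dots,V_\ell$ are independent and $\mathrm{SG}(\sigma^2)$, then a union bound over their signs gives
\begin{equation}\label{eq:abs}
\Prob\bigg(\sum_{l=1}^\ell|V_l|\ge\frac{\ell\gamma}{32}\bigg)\le\Prob\bigg(\sum_{l=1}^\ell|V_l|\ge2\ell\sigma\bigg)\le2^\ell e^{-2\ell}\le e^{-\ell}.
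\end{equation}

\noindent\textbf{Step 1 (Noise and level).} Condition on $w$ and all the $U_{j,l}$. The variables $V_l=\bar Z_l-\bar W_l-\langle\xi^{(l)},\Delta\rangle$ are independent and centred. Since $c_\varepsilon^2\le5/\varepsilon^2$, Hoeffding's lemma shows that they are sub-Gaussian with parameter $c_{\varepsilon_1}^2/m_1+c_{\varepsilon_2}^2/m_2\le\sigma^2$. So \eqref{eq:abs} applies, and under $\mathrm H_0$ the threshold test rejects with probability at most $e^{-\ell}\le\alpha$.

If $\varepsilon_1=\varepsilon_2$, then under $\mathrm H_0$ the $2m_1$ reports for each $\xi^{(l)}$ are identically distributed, and all reports are independent. Their joint law is invariant under the group of permutations used, so the permutation test has level $\alpha$ \citep{HG}.

\medskip\noindent\textbf{Step 2 (Signal).} Suppose that $\|\Delta\|_2\ge\gamma$. Then $u=\Delta/\|\Delta\|_2$ has $\|u\|_1\le d^{1/2}\wedge(2/\gamma)$, so $u\in\mathcal K$. With probability at least $1-\beta/4$, the layer $w$ is not bad for $u$. Given such a $w$, the $\xi^{(l)}$ are independent uniform entries of their grids, so $\sum_l\phi(\langle\xi^{(l)},u\rangle)$ has mean at least $\ell/8$. By Hoeffding's inequality it is at least $\ell/16$ except with probability $e^{-\ell/128}$, and in that case $\sum_l|\langle\xi^{(l)},\Delta\rangle|\ge\ell\gamma/16$. Together with Step 1, this gives
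\[
\Prob(T<\ell\gamma/32)\le\beta/4+e^{-\ell/128}+e^{-\ell}\le\beta/2.
\]
This proves the claim for the threshold test.

\medskip\noindent\textbf{Step 3 (Permuted statistics).} A uniform permutation of $2m_1$ reports stays uniform if we then swap positions $i$ and $m_1+i$ independently with probability $1/2$, for $i\in[m_1]$. Given everything except these swaps, the difference of the two means is a Rademacher sum of $m_1$ terms, each of size at most $2c_{\varepsilon_1}/m_1$. It is therefore sub-Gaussian with parameter $4c_{\varepsilon_1}^2/m_1\le\gamma^2/5000\le\sigma^2$. By \eqref{eq:abs}, $\Prob(T^{(i)}\ge\ell\gamma/32)\le e^{-\ell}$.

If $T\ge\ell\gamma/32$ and the test accepts, then more than $\alpha(1+J)-1\ge\alpha(1+J)/2$ of the $T^{(i)}$ are at least $\ell\gamma/32$. By Markov's inequality this has probability at most $2e^{-\ell}/\alpha\le\beta/8$. The type-II error is thus less than $\beta$. \qed

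\subsection{Proof of Theorem~\ref{thm:disc} (Upper Bound)}

Let $\gamma_*=\gamma(N/\bar L,(1+\beta2^b)N_1N_2/\bar L)$ and $\gamma=C_0^{1/2}\gamma_*$. If $\gamma>1$, then $\Psi_p(\gamma_*)\ge\gamma_*>C_0^{-1/2}$, and the trivial bound $\rho_b^*\le2$ suffices. Otherwise $\gamma_*<1$ satisfies \eqref{eq:crit}, so Proposition~\ref{prop:test} applies at $\gamma$. If $\|\Delta\|_2<\gamma$, then H\"older's inequality and $\|\Delta\|_1\le2$ give
\[
\|\Delta\|_p\le d^{1/p-1/2}\|\Delta\|_2\wedge\|\Delta\|_1^{2/p-1}\|\Delta\|_2^{2-2/p}\le2\Psi_p(\gamma).
\]
Hence $\rho_b^*\le2\Psi_p(\gamma)\le2C_0^{1/2}\Psi_p(\gamma_*)$. \qed

\subsection{Proofs of Lemma~\ref{lem:fejer} and Theorem~\ref{thm:cont} (Upper Bound)}

For $u\in\mathbb Z^d$ with $0<\|u\|_\infty<4R$, the function $e^{2\pi\mathrm i\langle u,y\rangle}$ has average zero over $\mathcal Y$. This shows that $\sum_{y\in\mathcal Y}F(y-x)=V$. It also shows that $V^{-1}\sum_{y\in\mathcal Y}|F*e(y)|^2=\|F*e\|_2^2$ for every $e\in L_2$, where $*$ is periodic convolution.

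Now $p_f(y)=F*f(y)/V$. The Fourier coefficients of $F$ lie in $[0,1]$, so $\|p_f\|_2^2\le\|f\|_2^2/V\le(1+r^2)/V$. They are at least $2^{-d}$ at frequencies with $\|u\|_\infty\le R$, and the span of these frequencies contains every $\varphi_{\mathbf l}$ with $\|\mathbf l\|_2\le R$. Therefore
\[
V\|p_f-p_g\|_2^2=\|F*(f-g)\|_2^2\ge4^{-d}\big(\|f-g\|_2^2-4r^2R^{-2s}\big)\ge4^{-d}\cdot\tfrac34\rho^2.
\]
This proves the lemma.

For the theorem, constants may depend on $r,s,d$. Random binning before randomised response preserves privacy, and $\|f-g\|_2\ge\|f-g\|_p$. For $\rho\le1$ we have $V\asymp\rho^{-d/s}$ and $\gamma_\rho^2\asymp\rho^{2+d/s}$. On an alphabet of size $V$ we also have $H_\gamma\le V$. Proposition~\ref{prop:test} therefore applies at $\gamma=\gamma_\rho$ as soon as
\[
N\rho^{2+d/s}\ge C_1\bar L\qquad\text{and}\qquad(1+\beta2^b)N_1N_2\rho^{4+3d/s}\ge C_1\bar L
\]
for a large enough $C_1$. If the least $\rho$ satisfying these is at most one, we obtain the stated bound. Otherwise the stated value of $\Phi$ is bounded below by a constant, and $\rho_b^*\le2r$ suffices. \qed

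\section{Proof of Theorem~\ref{thm:fed}}\label{app:fed}

Constants here may depend on $r,s,d,\alpha,\beta$.

\medskip\noindent\textbf{Lower bound.} Let $M_P$ be the law of one federation's transcript, and put
\[
r_i(z)=\frac{\int g_i(z,\cdot)\,\dd P'^{\otimes n}}{\int g_i(z,\cdot)\,\dd P^{\otimes n}},\qquad i\in[m].
\]
As in Lemma~\ref{lem:contr}, $\dd M_{P'}/\dd M_P=\prod_ir_i$ and $\int r_i\,\dd M_P=1$. After all records but one are integrated out, $g_i(z,\cdot)$ varies by a factor of at most $e^\varepsilon$. Changing the law of that record between $P$ and $P'$, in either direction, thus multiplies the integral by at most $1+(e^\varepsilon-1)\|P-P'\|_1$. Changing the $n$ records in turn gives
\[
|\log r_i|\le\delta:=2n\varepsilon\|P-P'\|_1,
\]
a bound of the type due to \citet{KV}. By Hoeffding's lemma, $1=\int r_i\,\dd M_P\le\exp(\int\log r_i\,\dd M_P+\delta^2/2)$. Summing over the servers, and also using data processing, we obtain
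\[
\KL(M_P,M_{P'})\le2mn^2\varepsilon^2\|P-P'\|_1^2\ \wedge\ mn\,\KL(P,P').
\]

Take the densities $f_\theta\ge1/2$ of Appendix~\ref{app:bumps}, with $k=R^d$ and $a=c_1R^{-s}$. If $\theta$ and $\theta'$ differ in one coordinate, then $\|f_\theta-f_{\theta'}\|_1\le2a/k$ and $\KL(f_\theta,f_{\theta'})\le2\|f_\theta-f_{\theta'}\|_2^2\le8a^2/k$. By Lemma~\ref{lem:cube}, both informations are at most
\[
K=8a^2\,(mn\wedge mn^2\varepsilon^2/k).
\]
If a test exists at radius $a\|\omega\|_1/2$, Theorem~\ref{thm:fano} gives $(k\log2)/6\le3+213K+162K^2/L$. For $R\ge52$ the left side exceeds $6$, so $K\gtrsim k^{1/2}$. That is,
\[
mn\ge c_3R^{2s+d/2}\qquad\text{and}\qquad mn^2\varepsilon^2\ge c_3R^{2s+3d/2}
\]
for some $c_3>0$. Taking the least integer $R\ge52$ that violates one of these proves the lower bound.

\medskip\noindent\textbf{Upper bound.} Let $\rho\le1$ and bin all records as in Lemma~\ref{lem:fejer}. In each federation, fix two disjoint folds of $M=\lfloor mn/2\rfloor$ records. For each fold, each server releases the histogram of its labels in that fold, with independent Laplace noise of scale $2/\varepsilon$ in every cell. One record changes these histograms by at most $2$ in $L_1$-norm, so the mechanism is private.

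For fold $j\in\{1,2\}$, let $D_j$ be the sum of the first federation's releases minus the sum of the second's, divided by $M$. The vectors $D_1$ and $D_2$ are independent, with mean $\Delta=p_{f_X}-p_{f_Y}$ and common covariance
\[
\Sigma\preceq\frac{\operatorname{diag}(p_{f_X}+p_{f_Y})}M+\frac{16m}{M^2\varepsilon^2}\,\mathrm{Id}.
\]
By Lemma~\ref{lem:fejer}, the Frobenius norm of $\Sigma$ is at most
\[
v=C\bigg(\frac1{mnV^{1/2}}+\frac{V^{1/2}}{mn^2\varepsilon^2}\bigg).
\]
The statistic $\langle D_1,D_2\rangle$ has mean $\|\Delta\|_2^2$ and variance $\operatorname{tr}(\Sigma^2)+2\Delta^T\Sigma\Delta\le v^2+2v\|\Delta\|_2^2$. Reject when it is at least $\gamma_\rho^2/2$. By Chebyshev's inequality this is an $(\alpha,\beta,\rho)$-test once $\gamma_\rho^2$ exceeds a large constant times $v$. Since $V\asymp\rho^{-d/s}$, that holds when both $mn\rho^{2+d/(2s)}$ and $mn^2\varepsilon^2\rho^{2+3d/(2s)}$ exceed a large constant. If no $\rho\le1$ qualifies, use $\rho_{\mathrm{fed}}^*\le2r$. \qed

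\end{document}
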